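# On the Depth Needed to Solve Cardinality Constrained Max Covering in One Shot: Tight Bounds for Message Passing with a TopK Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot solver for max covering scores the sets with a message-passing network and returns the $k$ best. We determine how the best worst-case approximation ratio of such solvers depends on their depth. Each of the $n$ objects lies in at most $f$ sets, and set sizes are unrestricted. Solvers may use unlimited width, random features and $o(n)$ bits of global information. With $L$ layers and $r=\lceil L/2\rceil$, the best ratio is $\Theta(\min\{1,\sqrt r\,f^{-1/(2r)}\})$, with absolute constants, for all $L$ and $f$. An explicit network followed by Gumbel-TopK attains this order. We then prove that, for fixed $\epsilon\in(0,1/2]$ and all sufficiently large $f$, the depth necessary and sufficient for ratio $1-1/e-\epsilon$ is $\Theta(\epsilon^{-1/2}\log f/\log\log f)$. The solver in this second result comes from an existence proof, which averages the optimal supervised predictors of different depths.

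## 1 Introduction

We study the max covering problem. The input consists of sets $S_1,\dots,S_m$ over $n$ objects with values $v_j\ge0$, and a budget $k$. The goal is to find

$$\mathrm{OPT}=\max_{|O|\le k}\ v\Big(\bigcup_{i\in O}S_i\Big),\qquad v(S)=\sum_{j\in S}v_j. \tag{1}$$

The Gumbel-Sinkhorn-TopK (GS-TopK) paper (Anonymous) treats this problem by running three graph layers on the set–object incidence graph, perturbing the scores with Gumbel noise, and selecting the top $k$. It refines the scores by gradient steps at inference time, and reports better solutions than greedy. Its theory bounds the distance between a soft selection and a hard one. It does not bound the distance from either selection to the optimum.

This leaves a basic question about one-shot learning: *how good can the selected sets be, and how deep must the network be?* The answer does not follow from the usual results on local algorithms. TopK is a global operation, and so are Sinkhorn normalization and keeping the best of many samples.

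We answer the question in a model that allows these operations. Let $\rho(L,f)$ be the best worst-case ratio of a solver with $L$ layers and $o(n)$ bits of global information, when each object lies in at most $f$ sets. Set sizes and instance sizes are unrestricted. Write $\Lambda=\log f/\log\log f$. Our contributions are the following.

**1)** We determine $\rho(L,f)$ up to an absolute constant for all $L$ and $f$ (Theorem 1). Three layers give $\Theta(f^{-1/4})$. As $f\to\infty$, there is a sharp threshold at depth $2\Lambda$, across which the ratio rises from $o(1)$ to at least $1/2-o(1)$.

**2)** We determine the cost of approaching $1-1/e$, which no depth improves by more than $O(1/f)$. For fixed $\epsilon\in(0,1/2]$ and large $f$, ratio $1-1/e-\epsilon$ takes depth $\Theta(\epsilon^{-1/2}\Lambda)$ (Theorem 2).

**3)** We obtain the upper bound in Theorem 2 from learning. We combine least-squares predictors of an optimal solution across depths, and then use a minimax argument to get one rule for all instances. This proves that the rule exists, but does not bound its width or training cost.

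## 2 Related Work

### 2.1 Learning of Combinatorial Optimization

**One-shot solvers.** Karalias & Loukas (2020) train a network to output a distribution over solutions. The GS-TopK paper builds the cardinality constraint into that distribution, using the transport formulation of Xie et al. (2020). Our impossibility results hold for every training loss.

**Approximation by graph networks.** Sato et al. (2019) and Loukas (2020) connect graph networks with distributed algorithms. Recent guarantees concern uniform facility location (Qian et al., 2026) and relay selection within a two-hop horizon (Loevenich et al., 2026). These do not give a depth–ratio trade-off under a global cardinality budget.

### 2.2 Local and Parallel Algorithms

**Lower bounds.** The closest work is that of Kuhn, Moscibroda & Wattenhofer (2016), simplified by Coupette & Lenzen (2021). They show that $t$ rounds force ratio $\Omega(\Delta^{1/(t+1)}/t)$ for vertex cover at maximum degree $\Delta$. We borrow their idea of hiding an irregularity behind geometrically increasing degrees. We give a hypergraph version and chain several copies, so that each delays the next. The quadratic loss along this chain parallels the classical lower bound for smooth optimization (Nesterov, 2004).

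**Upper bounds.** Vertex cover and matching admit constant approximations in $O(\log\Delta/\log\log\Delta)$ rounds (Bar-Yehuda et al., 2017a,b). For general covering and packing programs, Kuhn et al. (2006) use $O(\epsilon^{-4})$ times a product of two degree logarithms. Max covering has parallel algorithms of polylogarithmic depth (Blelloch et al., 2011), and ratio $1-1/e-\epsilon$ is possible in $O(\epsilon^{-2}\log m)$ rounds of value queries (Ene & Nguyen, 2019). Assadi & Khanna (2018) give tight round bounds in the different coordinator model. Our depths are independent of $m$, $n$, $k$ and the set sizes.

**Borrowed tools.** We use the concave Poisson relaxation of coverage (Dughmi et al., 2011). Lemma 1 uses the separation-by-convexity device of De Pierro (1995). The random lifts in Lemma 2 play the role of the partition systems of Feige (1998).

## 3 Depth-Optimal One-Shot Solvers

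### 3.1 Preliminary: Solvers, Colors and Gumbel-TopK

The *frequency* of an object is the number of sets containing it. We assume that sets are nonempty, frequencies lie in $[1,f]$, $1\le k\le m$, and $\max_jv_j=1$. Thus $1\le\mathrm{OPT}\le n$ and $m\le fn$. Logarithms are natural.

**Solvers.** A solver of depth $L$ works as follows.

1. Every node of the incidence graph receives an independent uniform random feature in $[0,1]$.
2. A *hint* of $o(n)$ bits is broadcast. It may be any function of the instance and all the features. Here $o(n)$ refers to $n\to\infty$ with $L$ and $f$ fixed.
3. Each set computes a score from the hint, from $k,m,n$, and from its radius-$L$ ball, including the values and features in it.
4. The $k$ highest scores are selected, with ties broken by the features.

All functions are measurable in the features. We define $\rho(L,f)$ as the supremum over solvers of the infimum over instances of the expected covered value divided by OPT.

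**Colors.** Let $c_0(i)$ be the same for all sets. With double braces denoting multisets, define

$$c_t(j)=\big(v_j,\{\!\{c_t(i):j\in S_i\}\!\}\big),\qquad c_{t+1}(i)=\big(c_t(i),\{\!\{c_t(j):j\in S_i\}\!\}\big).$$

Each color determines the earlier colors of the same node. The color $c_t(i)$ is computable in $2t$ layers. It determines the radius-$2t$ ball of $i$ whenever that ball is a tree.

**Gumbel-TopK.** For $x\in\mathbb R^m_{\ge0}$, put

$$|x|=\sum_ix_i,\qquad (Ax)_j=\sum_{i:j\in S_i}x_i,\qquad g(z)=1-e^{-z},\qquad F(x)=\sum_jv_j\,g((Ax)_j).$$

We call $(Ax)_j$ the *load* of $j$. The function $F$ is concave and nondecreasing, with $F(0)=0$.

Given $x\ne0$, score set $i$ by $\log x_i$ plus an independent standard Gumbel variable. Sorting these scores is weighted sampling without replacement (see Kool et al., 2019). The top $k$ can therefore be coupled to contain $k$ independent draws from $x/|x|$. This gives

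$$\mathbb E[\text{covered value}]\ge F(kx/|x|). \tag{2}$$

Both of our solvers use randomness only in this last step.

### 3.2 The Optimal Ratio at Every Depth

Let $\varphi(z)=g(z)/z$, with $\varphi(0)=1$. In Algorithm 1, each set repeatedly rescales its proposal so that it would earn exactly $\lambda$ per unit if all its competitors rescaled by the same factor.

---

**Algorithm 1: Ramp**

**Input:** price $\lambda>0$; number of rounds $r$.

1. Set $u_j=v_j$, $q_j=f$, $p_i=1$ and $y_i=0$.
2. Repeat $r$ times:
   - Each set $i$ takes $a_i=0$ if $u(S_i)\le\lambda$. Otherwise it finds $a_i>0$ with $\sum_{j\in S_i}u_j\varphi(a_iq_j)=\lambda$.
   - Each set updates $p_i\leftarrow a_ip_i$, then $y_i\leftarrow y_i+p_i$.
   - Each object updates $q_j\leftarrow(Ap)_j$, then $u_j\leftarrow u_je^{-q_j}$.

**Output:** $y$, which is available after $2r-1$ layers.

---

**Lemma 1 (Efficiency and Progress).** *Let $s=1+f^{1/r}/(2r)$. Algorithm 1 satisfies*

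$$F(y)\ge\lambda|y|,\qquad \sum_{j\in S_i}v_je^{-s(Ay)_j}\le\lambda\quad\text{for every }i. \tag{3}$$

*Proof sketch:* Jensen's inequality gives the first bound. A set violating the second would have multipliers whose product contradicts the AM–GM inequality. See Appendix A.1. $\square$

The next lemma removes random features, hints and TopK from the lower-bound problem.

**Lemma 2 (Reduction to Colors).** *Consider a unit-value instance in which some $k$ sets cover $V$ objects. Repeated incidences are allowed and are counted with multiplicity. If all frequencies are at most $f$, then*

$$\rho(2t,f)\le\frac1V\max_x\Psi(x),\qquad \Psi(x)=\sum_j\Big(1-\prod_{i:j\in S_i}(1-x_i)\Big),$$

*where $x\in[0,1]^m$ ranges over vectors with $|x|\le k$ that are constant on the classes of $c_t$.*

*Proof sketch:* Replicate the objects and take a large random lift. No selection does much better than independent sampling, and a short hint cannot separate sets of one color. See Appendix A.2. $\square$

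Taking one object in $f$ sets, with $k=1$, gives

$$\rho(L,f)\le1-(1-1/f)^f=1-1/e+O(1/f)\quad\text{for every }L.$$

**Lemma 3 (Hard Instances).**

*(a) For all $r,f\ge1$, we have $\rho(2r,f)\le30\sqrt r\,f^{-1/(2r)}$.*

*(b) For every fixed integer $P\ge1$, all sufficiently large $f$ and all $L\le P\Lambda$,*

$$\rho(L,f)\le1-\frac1e-\frac1{50(2P+1)^2}.$$

*Proof sketch:* One gadget hides the useful sets for $2r$ layers. In a chain of $P$ gadgets, each looks regular until the previous one has been resolved. See Appendix A.3. $\square$

**Theorem 1.** *For all integers $L,f\ge1$, with $r=\lceil L/2\rceil$,*

$$\frac1{2\sqrt{1+f^{1/r}/(2r)}}\ \le\ \rho(L,f)\ \le\ \min\{1,\ 30\sqrt r\,f^{-1/(2r)}\}. \tag{4}$$

*Proof:* The upper bound is Lemma 3(a). For the lower bound, fix $\eta>0$ and let the hint specify $V\in[(1-\eta)\mathrm{OPT},\mathrm{OPT}]$ on a geometric grid. Run Algorithm 1 with $\lambda=V/(2k)$.

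Summing the second inequality of (3) over an optimal solution gives $F(sy)\ge\mathrm{OPT}-k\lambda\ge V/2$. In particular $y\ne0$. Put $\theta=k/|y|$. Concavity and monotonicity give

$$F(\theta y)\ge\min\{1,\theta\}\lambda|y|=\tfrac V2\min\{1,1/\theta\},\qquad F(\theta y)\ge\tfrac V2\min\{1,\theta/s\}.$$

One of these bounds is at least $V/(2\sqrt s)$. Apply (2) and let $\eta\to0$. $\square$

**Remarks.** Fix $\gamma>0$ and let $f\to\infty$. If $L\le(2-\gamma)\Lambda$, then $f^{1/r}/r\to\infty$, so $\rho(L,f)\to0$. If $L\ge(2+\gamma)\Lambda$, then $f^{1/r}/r\to0$, so $\rho(L,f)\ge1/2-o(1)$.

### 3.3 Approaching $1-1/e$ by Averaging Learned Predictors

Regard a fractional solution $X\in[0,1]^m$ as a vector of training labels. Let $x_i^t$ be the average of $X$ over the sets of color $c_t(i)$. This is the least-squares predictor of $X$ from $c_t$.

A single predictor can waste its budget by placing very large loads on a few objects. We control this waste by letting each set average its predictions over many depths, skipping those at which its prediction rises sharply. The set makes up the skipped weight later. This cancels the first-order loss and leaves a quadratic one.

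Call an instance *normalized* if its frequencies are at most $f$ and $v(S_i)\le1$ for all $i$. Here we drop the convention $\max_j v_j=1$.

**Lemma 4 (Averaging over Depths).** *For every $\delta\in(0,1)$ and all $f\ge f_0(\delta)$, there is $t=O(\delta^{-1/2}\Lambda)$ with the following property. For every normalized instance and every $X\in[0,1]^m$, some $x\in[0,1]^m$ that is constant on the classes of $c_t$ satisfies*

$$|x|\le|X|,\qquad F(x)\ge F(X)-\delta|X|.$$

*Proof sketch:* Under the distribution weighted by $X$, the number of sharp rises has second moment $O(\Lambda^2)$. A window of $T$ depths then loses $O(\Lambda^2/T^2)$, plus a term measuring what the objects learn during the window. We remove that term by using successive windows of increasing length. See Appendix A.4. $\square$

The vector in Lemma 4 depends on the labels. The next lemma removes this dependence.

**Lemma 5 (One Rule for All Instances).** *Take $\delta,f,t$ as in Lemma 4. For each $\lambda\in[0,1]$ there is a map from colors $c_t$ to $[0,1]$ whose output $x^{(\lambda)}$ satisfies*

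$$F(x^{(\lambda)})-\lambda|x^{(\lambda)}|\ge F(X)-\lambda|X|-\delta|X| \tag{5}$$

*for every normalized instance and every $X\in[0,1]^m$.*

*Proof sketch:* Apply Lemma 4 to disjoint unions of instances, then use minimax and compactness. See Appendix A.5. $\square$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $\epsilon\in(0,1/2]$ and all $f\ge f_0(\epsilon)$,*

$$c\,\frac{\log f}{\sqrt\epsilon\,\log\log f}\ \le\ \min\{L:\rho(L,f)\ge1-1/e-\epsilon\}\ \le\ C\,\frac{\log f}{\sqrt\epsilon\,\log\log f}.$$

*Proof:* For the lower bound with $\epsilon\le10^{-3}$, use Lemma 3(b) with the largest $P$ satisfying $50(2P+1)^2\epsilon<1$. For larger $\epsilon$, Theorem 1 already rules out $L\le\Lambda$.

For the upper bound, put $\delta=1/\lceil12/\epsilon\rceil$. We proceed in two steps.

*Removing large sets.* Let the hint specify a power of two $V\in[\mathrm{OPT},2\mathrm{OPT}]$. Run Algorithm 1 with price $\lambda_0=2V/k$ and $r=\lceil2\Lambda\rceil$, so that $s\le2$ for large $f$. Write $|sy|=\theta k$. By (3), $F(sy)\ge\theta\,\mathrm{OPT}$. If $\theta\ge1$, concavity and (2) finish the proof.

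Otherwise, let $O$ be optimal and put $X=(1-\theta)\mathbf 1_O$. The residual values $u_j=v_je^{-s(Ay)_j}$ of the objects covered by $O$ total at least $\mathrm{OPT}-F(sy)$. Hence

$$\mathrm{OPT}-F(sy+X)\le e^{-(1-\theta)}(\mathrm{OPT}-F(sy))_+\le(1-\theta)e^{-(1-\theta)}\mathrm{OPT}\le\mathrm{OPT}/e. \tag{6}$$

By (3), the instance with values $u/\lambda_0$ is normalized. Its objective $\tilde F$ satisfies $F(sy+x)=F(sy)+\lambda_0\tilde F(x)$.

*Meeting the budget.* Run the rules of Lemma 5 on this instance for $\lambda=0,\delta,2\delta,\dots,1$. We may take $x^{(1)}=0$, because $\tilde F(X)\le|X|$. If $|x^{(0)}|\le|X|$, choose $x=x^{(0)}$.

Otherwise, two adjacent prices satisfy $|x^{(\lambda)}|>|X|\ge|x^{(\lambda+\delta)}|$. Let $x$ be the convex combination of these two vectors with $|x|=|X|$. Averaging (5) gives $\tilde F(x)\ge\tilde F(X)-2\delta k$. Round the coefficient of $x^{(\lambda)}$ down to a multiple of $\delta/m$. This preserves $|x|\le|X|$ and loses at most $\delta$ more.

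The case, the price and the coefficient fit in a hint of $O(\log n)$ bits. We have $|sy+x|\le k$, and (6) gives

$$F(sy+x)\ge(1-1/e)\mathrm{OPT}-3\delta k\lambda_0\ge(1-1/e-\epsilon)\mathrm{OPT}.$$

Apply (2) to $sy+x$. The total depth is $2r+2t=O(\epsilon^{-1/2}\Lambda)$. $\square$

## 4 Discussion

**Consequences for GS-TopK.** Without inference-time optimization, three layers have worst-case ratio $O(f^{-1/4})$, however they are trained. Keeping the best of polynomially many samples does not change this, because the index of the winning sample is a hint.

A gradient step on the relaxed coverage objective adds two layers, together with the global scalars used in Sinkhorn normalization and its derivative. Suppose these scalars have finite precision, and the numbers of steps, samples and Sinkhorn iterations are independent of $n$. Then their whole transcript is a hint, and our lower bounds apply to the network depth plus twice the number of gradient steps.

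**Hints in the upper bounds.** Our solvers need no knowledge of the optimum if one tries every hint and keeps the best output. For fixed accuracy and $f$, this takes $O(\log n)$ parallel trials in Theorem 1 and polynomially many in Theorem 2.

**Limitations.** The hard instances are large and have large sets, so the bounds do not predict performance on a particular benchmark. The model excludes unrestricted all-pairs attention. We do not treat the clustering objective of the GS-TopK paper. Finding an explicit network with the depth of Theorem 2 remains open.

# A Proof of Theorems

### A.1 Proof of Lemma 1

A superscript $t$ denotes a value after round $t$, and $a^t$ is the multiplier in that round. Residual values only decrease. So a set with $u^{t-1}(S_i)>\lambda$ had positive multipliers in all earlier rounds, and $q_j^{t-1}\ge p_i^{t-1}>0$ for $j\in S_i$. Since $\varphi$ decreases from 1 to 0, the multiplier $a_i^t$ exists and is unique.

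For an object with $q_j^{t-1}>0$, the weights $p_i^{t-1}/q_j^{t-1}$ of its sets sum to at most one. Since $g$ is concave and $g(0)=0$, summing over these objects gives

$$\lambda|p^t|=\sum_ju_j^{t-1}\sum_{i:j\in S_i}\frac{p_i^{t-1}}{q_j^{t-1}}\,g(a_i^tq_j^{t-1})\le\sum_ju_j^{t-1}g(q_j^t)=\sum_j(u_j^{t-1}-u_j^t).$$

Summing over $t$ gives $\lambda|y|\le F(y)$.

Put $z=Ay=\sum_{t=1}^rq^t$ and $\kappa=s-1$. Suppose that $R=\sum_{j\in S_i}v_je^{-sz_j}>\lambda$. Then every $a_i^t$ is positive. Let a bar denote the average over $S_i$ with weights $v_je^{-sz_j}/R$. We have $u_j^{t-1}\ge v_je^{-z_j}$ and $\varphi(w)=\int_0^1e^{-\theta w}d\theta\ge e^{-w/2}$. Jensen's inequality therefore gives

$$\lambda\ge\sum_{j\in S_i}v_je^{-z_j-a_i^tq_j^{t-1}/2}\ge R\exp\big(\kappa\bar z-a_i^t\bar q^{\,t-1}/2\big).$$

Thus $a_i^t\bar q^{\,t-1}>2\kappa\bar z$ for every $t$. Multiply these inequalities, and use $\bar q^{\,0}=f$ and $\prod_ta_i^t=p_i^r\le\bar q^{\,r}$:

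$$f\prod_{t=1}^r\bar q^{\,t}>(2\kappa\bar z)^r=f\Big(\frac1r\sum_{t=1}^r\bar q^{\,t}\Big)^r.$$

This contradicts the AM–GM inequality. $\square$

### A.2 Proof of Lemma 2

Fix a solver and $\eta>0$. Let the instance have $m$ sets and $E$ incidences. Replace each object by $b>8Em/\eta^2$ identical objects. Then take a random $N$-lift: each node becomes a *fiber* of $N$ nodes, and each incidence becomes an independent uniform perfect matching between two fibers. Both operations preserve equality of set colors.

Use budget $kN$, so that the optimum is at least $bNV$. We let $N\to\infty$ with everything else fixed.

**Coverage.** Fix a selection containing a fraction $x_i$ of each set fiber. Its expected coverage is $bN\Psi(x)$. Expose the matchings one entry at a time. There are $bEN$ steps. A transposition changes the coverage by at most 2, so the martingale differences are at most 2. By Azuma's inequality, the coverage exceeds $bN(\Psi(x)+\eta)$ with probability at most $\exp(-\eta^2bN/(8E))$. There are $2^{mN}$ selections, so with probability tending to one no selection exceeds its bound.

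The expected number of cycles of length at most $4t$ is $O(1)$. We may therefore fix a lift satisfying the coverage bound in which all but $o(N)$ sets have a tree as their radius-$2t$ ball. Merge any parallel edges. This changes neither coverage nor those balls.

**Selections.** Fix a value $h$ of the hint, and order the pairs (score, feature) lexicographically. For a threshold $\theta$, let $x_i(h,\theta)$ be the probability that a set in fiber $i$ with a tree ball has its pair at least $\theta$. This depends on $i$ only through $c_t(i)$.

Degrees are bounded, so the sets with tree balls in a fiber split into $O(1)$ groups with pairwise disjoint balls. Within a group, the pairs are independent and identically distributed. Threshold events are nested and have VC dimension at most one. By the Vapnik–Chervonenkis inequality, with probability $1-e^{-\Omega(N)}$, the fraction of each fiber reaching $\theta$ is within $\eta$ of $x_i(h,\theta)$, simultaneously for all $\theta$. A union bound extends this to all $2^{o(N)}$ hints.

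Almost surely, the solver's output is given by some hint and threshold. So with probability $1-o(1)$, its fiber fractions are within $\eta$ of a color-constant vector $x$ with $|x|\le k+m\eta$. Apply the coverage bound and let $N\to\infty$. Letting $\eta\to0$ and using the continuity of $\Psi$ proves the lemma. $\square$

### A.3 Proof of Lemma 3

**Objects.** Fix integers $P,r\ge1$ and $K,d\ge2$, with $d$ even if $P\ge2$. A *word* is a subset of $\{0,\dots,r-1\}$ with no two consecutive elements. Let $\operatorname{top}(w)=\max w$, with $\operatorname{top}(\emptyset)=-2$.

An object type consists of a *column* in $\{0,\dots,P\}$, a *sign* in $\{+,-\}$, and words $w_1,\dots,w_P$. Column 0 has only the sign $+$. All objects have value one. The number of objects of a type is proportional to its *mass*

$$\big((d-1)/K\big)^{|w_1|+\dots+|w_P|}.$$

We measure numbers of sets and budgets in the same unit. An object is *common* if all its words are empty. There are $Q=2P+1$ common types, each of mass one. The other objects have total mass at most

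$$Q\big(e^{rPd/K}-1\big). \tag{7}$$

**Sets.** The sets of *stage* $p\in\{1,\dots,P\}$ use columns $p-1$ and $p$. All objects in such a set agree on the words other than $w_p$. We repeat the following construction for every choice of those words, and write $w$ for $w_p$.

Take each pair $(\sigma,\tau)$ of a sign of column $p-1$ and a sign of column $p$. For this pair, every object with the corresponding column and sign lies in $K^i$ sets of *label* $i$, for each $i\in\{0,\dots,r\}$. These sets are of three kinds.

- **Links.** For $\operatorname{top}(w)+2\le i\le r-1$, a link contains, in each of the two columns, one object with word $w$ and $d-1$ objects with word $w\cup\{i\}$. It has label $i$ for the former and $i+1$ for the latter. Links with $i=0$ are omitted when $\tau=-$.
- **Veils.** If $r-1\notin w$, label $r$ is supplied by sets that ignore the pair $(\sigma,\tau)$. For $p\ge2$, such a set contains $d/2$ objects with word $w$ from each of the four column–sign combinations. For $p=1$, it is a singleton.
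- **Pure sets.** Every remaining label is supplied by sets with $d$ objects of word $w$ in each column.

In part (b), we also put each object of column $P$ in one *terminal* set, consisting of $2d$ objects of its own type.

No label is supplied twice, since $w$ is the larger word of a link only at label $\operatorname{top}(w)+1$. The link counts are consistent because

$$\operatorname{mass}(w)K^i=\operatorname{mass}(w\cup\{i\})K^{i+1}/(d-1).$$

Every other set uses types of equal mass symmetrically. After clearing denominators, we can thus match incidences to obtain a finite instance, possibly with repeated incidences. Colors are constant on types. Frequencies depend only on the column and are at most $8K^r$.

**What the colors reveal.** Order the *times* as

$$(1,0),\dots,(1,r),(2,0),\dots,(P,r),$$

and number them from zero. At time $(p,t)$, the *class* of an object records:

- its column;
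- its sign, if its column is less than $p$;
- the words $w_1,\dots,w_{p-1}$ and the visible part $w_p\cap[r-t,r-1]$.

The *pattern* of a set is the multiset of classes of its objects.

We claim that the class of an object at the next time determines the multiset of current patterns of its sets. Let the current time be $(p,t)$.

For a stage after $p$, both signs and the varying word are invisible. All its sets through the object have the same pattern, determined by the object's class, and their number depends only on the column. The same holds for terminal sets.

For a stage before $p$, both signs and the varying word are visible, so the claim follows from the construction. It also follows for stage $p$ when $t=r$, because the next class records $w_p$ and the signs in both columns.

It remains to treat stage $p$ with $t<r$. The letter 0 is invisible, so a link with $i=0$ has the same pattern as the pure sets that replace it when $\tau=-$. We may therefore ignore that omission, after which the patterns do not depend on $\tau$. The next class records $w'=w_p\cap[r-1-t,r-1]$.

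If $w'\ne\emptyset$, then $\operatorname{top}(w_p)=\max w'$. So $w'$ determines the kind of each label and the visible parts of all words involved.

If $w'=\emptyset$, then $\operatorname{top}(w_p)\le r-2-t$. Labels $i\le r-1-t$ are links or pure sets whose words all have empty visible part. Labels $r-t\le i\le r-1$ are links to $w_p\cup\{i\}$. Label $r$ is a veil. None of these patterns depends further on $w_p$. This proves the claim.

At time number zero, objects of one class have equal frequency and hence equal $c_0$. By induction, at time number $e$, objects of one class have equal $c_e$, and sets of one pattern have equal $c_{e+1}$.

**Part (a).** We may assume $f^{1/r}\ge900r$, since otherwise the bound exceeds one. Take

$$P=1,\qquad K=\lfloor(f/8)^{1/r}\rfloor\ge f^{1/r}/9,\qquad d=\lfloor\sqrt{K/r}\rfloor.$$

The pure sets of common objects have label 0 and signs $(+,-)$. They have mass $k=1/d$ and cover mass $V=2$.

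At time $(1,r-1)$, these sets have the same pattern as the links with $i=0$, which have mass one. A vector that is constant on the classes of $c_r$ and within budget therefore gives each of them weight at most $1/d$. They contribute at most $2/d$ to the total load on common objects.

Every other set contains at most two common objects, so the other sets contribute at most $2k=2/d$. Since $rd/K\le1/d$, the mass (7) is at most $6/d$. Thus $\Psi\le10/d$, and Lemma 2 gives

$$\rho(2r,f)\le5/d\le10\sqrt{r/K}\le30\sqrt r\,f^{-1/(2r)}.$$

**Part (b).** Take $d=2Q$ and list every set $R=100Q^2$ times. This preserves equality of colors. Put

$$K=\lceil\log f\rceil,\qquad r=\Big\lfloor\frac{\log(f/(8R))}{\log K}\Big\rfloor=(1+o(1))\Lambda.$$

Frequencies are at most $f$, and the mass (7) is $o(1)$. One copy of the common pure sets with signs $(+,-)$, together with one copy of the common positive terminal sets, partitions the common objects. So budget $k=Q/(2d)$ covers mass $V=Q$.

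Let $x$ be within budget and constant on the classes of $c_{P(r+1)}$. Let $z_1,\dots,z_Q$ be the loads of the common types and $\chi_1,\dots,\chi_Q\in\{\pm1\}$ their signs. Sets have size at most $2d$, so $\sum_\ell z_\ell\le Q$.

Consider the sum of the signs of the common objects in a set. It is at most 2 for links and singletons, and zero for the other veils. It is nonpositive for pure sets, because those containing common objects have $\tau=-$. The positive and negative common terminal sets have equal mass, and they have the same pattern at time $(P,r)$. Their weighted contributions therefore cancel. Hence

$$\sum_\ell\chi_\ell z_\ell\le2k=\tfrac12.$$

Since $\sum_\ell\chi_\ell=1$, we get $\sum_\ell|z_\ell-1|\ge1/2$.

Let $\psi(y)=e^{-y}-1+y$. Then $g(z)=g(1)+(z-1-\psi(z-1))/e$ and $\psi(y)\ge\psi(|y|)$. On $[0,\infty)$ the function $\psi$ is convex and increasing, and $\psi(y)\ge y^2/3$ on $[0,1]$. Thus

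$$\frac1Q\sum_\ell g(z_\ell)\le1-\frac1e-\frac1{12eQ^2}.$$

Finally, every set through an object of load $z$ has $x_i\le z/R$. Using $1-x_i\ge e^{-x_i}(1-x_i^2)$, we obtain

$$1-\prod_i(1-x_i)\le g(z)+z^2e^{-z}/R\le g(z)+1/R.$$

As $1/(12e)-1/100>1/50$, Lemma 2 proves the stated bound at depth $2P(r+1)$ for large $f$. This depth exceeds $P\Lambda$. $\square$

### A.4 Proof of Lemma 4

For a function $h$ on objects, write $\int h=\sum_jv_jh(j)$. Let $\mathbb E_t$ average over the classes of $c_t(j)$. Values are constant on these classes, so $\mathbb E_t$ is a conditional expectation for this measure. Define

$$Z=\int AX\le|X|,\qquad \beta_t=\mathbb E_t[AX],\qquad \ell_t=Ax^t,\qquad \Phi_t=\int g(\beta_t).$$

If $Z=0$, take $x=0$. Assume $Z>0$. The sequence $\beta_t$ is a nonnegative martingale. By Jensen's inequality, $\Phi_t$ is nonincreasing and $F(X)\le\Phi_t\le Z$.

If $t\ge1$ and $\alpha_i$ depends only on $c_t(i)$, then, with coordinatewise products,

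$$\mathbb E_{t-1}[A(\alpha x^t)]=\mathbb E_{t-1}[A(\alpha X)]. \tag{8}$$

Indeed, for a class $B$ of $c_{t-1}(j)$, the number $|S_i\cap B|$ depends only on $c_t(i)$. So $\sum_i|S_i\cap B|\alpha_i(x_i^t-X_i)=0$. In particular, $\int\ell_t=Z$ for $t\ge1$.

For large $f$, set

$$H=(\log f)^{1/5},\qquad U=1+\Big\lceil\frac{\log(1+f)}{\log H-1}\Big\rceil,\qquad \xi=\frac3H+\sqrt{\frac{2H^3}U}+\frac{H^3}U.$$

Then $U=\Theta(\Lambda)$, and $\xi\to0$ as $f\to\infty$. Say that set $i$ *jumps* at time $t$ if

$$x_i^t+1/f>H(x_i^{t-1}+1/f).$$

Fix integers $a\ge1$ and $T\ge U$, and put $b=a+2T$. Sums over $t$ run over the *window* $a<t\le b$. Let $\alpha_t(i)=1/T$ at the first $T$ times in the window at which $i$ does not jump, or at all such times if there are fewer. Let $\alpha_t(i)=0$ otherwise. This weight depends only on $c_t(i)$. Define

$$x=\sum_t\alpha_tx^t.$$

Then $x\in[0,1]^m$, it is constant on the classes of $c_b$, and $|x|=\sum_t|\alpha_tX|\le|X|$. Steps 1–4 prove that

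$$F(x)\ge\Phi_a-28(\Phi_a-\Phi_b)-\big(200(U/T)^2+\xi\big)Z. \tag{9}$$

**Step 1: Jumps are few.** Let $\mu$ be the probability distribution on incidences $(j,i)$ with weights $v_jX_i/Z$. The color $c_1(i)$ determines $v(S_i)$. So for $t\ge1$, conditionally on $c_t(i)$, the set $i$ is distributed in its class proportionally to $X_i$.

Put $R_t=(x_i^{t-1}+1/f)/(x_i^t+1/f)$. With "avg" denoting the uniform average over the class of $c_{t-1}(i)$, concavity gives

$$\mathbb E_\mu[R_t\mid c_{t-1}(i)]=\frac{x_i^{t-1}+1/f}{x_i^{t-1}}\operatorname{avg}\frac{x^t}{x^t+1/f}\le1.$$

The quantity $R_t-1-\log R_t$ is nonnegative, and it is at least $\log H-1$ at a jump. The sum of $-\log R_t$ over any interval telescopes to at most $\log(1+f)$. Hence, given $c_t(i)$ for any $t\ge a$, the expected number of later jumps is at most $U-1$.

Let $N$ count the jumps in the window. Then $N^2$ is at most twice the sum, over jumps, of one plus the number of later jumps. Therefore

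$$\mathbb E_\mu N^2\le2U\,\mathbb E_\mu N\le2U^2. \tag{10}$$

**Step 2: The weights seen by an object sum to nearly one.** Let $\omega_t=\mathbb E_\mu[\alpha_t(i)\mid c_{t-1}(j)]$, taken to be zero on null classes. Put $\Omega=\sum_t\omega_t$. Then $0\le\omega_t\le1/T$ and $0\le\Omega\le2$. By (8), the load $Y_t=A(\alpha_tx^t)$ satisfies

$$\mathbb E_{t-1}Y_t=\omega_t\beta_{t-1}.$$

We use the dual form of Doob's inequality: for nonnegative variables $\zeta_t$ and any filtration $\mathcal F_t$,

$$\Big\|\sum_t\mathbb E[\zeta_t\mid\mathcal F_{t-1}]\Big\|_2\le2\Big\|\sum_t\zeta_t\Big\|_2.$$

Apply it under $\mu$, with the object colors as the filtration, to $\zeta_t=|\alpha_t-T^{-1}\mathbf 1_{t\le a+T}|$. These variables sum to at most $2N/T$. Since $\Omega$ depends only on $c_b(j)$, (10) gives

$$\int\beta_b(\Omega-1)^2=Z\,\mathbb E_\mu(\Omega-1)^2\le32(U/T)^2Z. \tag{11}$$

Define $z'=\sum_t\omega_t\beta_{t-1}$. By (8), $\mathbb E_az'=\mathbb E_a[A(X\sum_t\alpha_t)]$. Also $1-\sum_t\alpha_t=(N-T)_+/T\le(N/T)^2$. Thus

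$$\mathbb E_az'\le\beta_a,\qquad \int(\beta_a-z')\le2(U/T)^2Z. \tag{12}$$

**Step 3: The true load is nearly as good as $z'$.** Let $I_t=\mathbf 1\{\ell_{t-1}\le H^2\}$, which depends only on $c_{t-1}(j)$. Since $\alpha_t$ vanishes at jumps and frequencies are at most $f$,

$$Y_t\le H(\ell_{t-1}+1)/T,\qquad\text{so}\qquad I_tY_t\le2H^3/T.$$

Put $z''=\sum_tI_t\omega_t\beta_{t-1}$ and $M=\sum_tI_t(Y_t-\mathbb E_{t-1}Y_t)$. The summands of $M$ are martingale differences, and $\sum_t\int Y_t\le Z$. Hence $\int M=0$ and $\int M^2\le2H^3Z/T$.

We have $Ax\ge z''+M\ge0$. Since $g'=1-g$ and $|g''|\le1$ on $[0,\infty)$,

$$g(Ax)\ge g(z'')+M-g(z'')M-M^2/2.$$

Also $\int g(z'')^2\le\int z''\le Z$. The Cauchy–Schwarz inequality now gives

$$F(x)\ge\int g(z'')-\big(\sqrt{2H^3/T}+H^3/T\big)Z.$$

By Doob's maximal inequality, the objects with $\max_{a\le t\le b}\beta_t>H$ have total value at most $Z/H$. On every other object,

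$$z'-z''\le\sum_t(1-I_t)\frac HT\le\sum_t\frac{\ell_{t-1}}{HT},$$

and the right side integrates to $2Z/H$. As $g$ is 1-Lipschitz and takes values in $[0,1]$, we conclude that

$$F(x)\ge\int g(z')-\xi Z. \tag{13}$$

**Step 4: Comparing $z'$ with $\beta_a$.** With $\psi(y)=e^{-y}-1+y$, define

$$D(z,\beta)=g(\beta)+g'(\beta)(z-\beta)-g(z)=e^{-\beta}\psi(z-\beta).$$

Put $J=\Phi_a-\Phi_b$. The martingale property gives $\int D(\beta_t,\beta_a)=\Phi_a-\Phi_t\le J$ for $a\le t\le b$. By (12),

$$\int g(z')\ge\Phi_a-2(U/T)^2Z-\int D(z',\beta_a). \tag{14}$$

We bound the last integral in two parts.

*Objects with $z'\ge\beta_a$.* On $[0,\infty)$, the function $\psi$ is increasing and convex, with $\psi(2y)\le4\psi(y)$ and $\psi(y)\le y^2/2$. In particular $\psi(y+y')\le2\psi(y)+2\psi(y')$. Since

$$z'-\beta_a\le\frac1T\sum_t(\beta_{t-1}-\beta_a)_++|\Omega-1|\beta_a,$$

we obtain

$$D(z',\beta_a)\le\frac8{2T}\sum_tD(\beta_{t-1},\beta_a)+e^{-\beta_a}\beta_a^2(\Omega-1)^2.$$

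Write $\beta_a=\min\{\beta_a,\beta_b\}+(\beta_a-\beta_b)_+$. Using $\beta_ae^{-\beta_a}\le1$, and $\psi(y)\ge y^2/2$ for $y\le0$, we get

$$e^{-\beta_a}\beta_a^2\le2\beta_b+4D(\beta_b,\beta_a).$$

As $|\Omega-1|\le1$, these objects contribute at most $12J+2\int\beta_b(\Omega-1)^2$.

*Objects with $z'<\beta_a$.* Let $h(z)=e^{-z/2}$. For $0\le z\le\beta$,

$$(h(z)-h(\beta))^2\le D(z,\beta)\le2(h(z)-h(\beta))^2. \tag{15}$$

To see this, divide by $e^{-z}$ and put $y=\beta-z$. The two quantities become $(1-e^{-y/2})^2$ and $1-(1+y)e^{-y}$. Both bounds follow from $e^{y/2}\ge1+y/2$, the first directly and the second by comparing derivatives.

Let $\beta_*=\min_{a\le t\le b}\beta_t$. Then $z'\ge\Omega\beta_*$. The map $y\mapsto h(y^2)$ is 1-Lipschitz and $|\sqrt\Omega-1|\le|\Omega-1|$, so

$$0\le h(z')-h(\beta_a)\le\big(h(\beta_*)-h(\beta_a)\big)+\sqrt{\beta_b}\,|\Omega-1|.$$

The first term on the right is the maximum of the nonnegative submartingale $(h(\beta_t)-h(\beta_a))_+$. By Doob's $L^2$ inequality and (15), its square integrates to at most $4J$. Using (15) again, these objects contribute at most $16J+4\int\beta_b(\Omega-1)^2$.

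By (11), the two parts total at most $28J+192(U/T)^2Z$. Together with (13) and (14), this proves (9).

**Step 5: Choosing the window.** Put

$$G_t=\frac{\Phi_t-F(X)}{|X|}\in[0,1],\qquad e_T=200(U/T)^2+\xi.$$

If any window below produces $F(x)\ge F(X)$, we are done. Otherwise (9) gives, for each of them,

$$G_b-e_T\le\tfrac{27}{28}(G_a-e_T).$$

Start at $a=1$ and use 60 consecutive windows for each of $T=U,2U,\dots,2^\nu U$. We have $(27/28)^{60}<1/8$, $e_{T/2}\le4e_T$ and $e_U\ge1$. By induction, $G\le2e_T$ after the windows of scale $T$.

Use one more window with $T=2^\nu U$. By (9),

$$F(x)-F(X)\ge-(27G_a+e_T)|X|\ge-55e_T|X|.$$

Choose $2^\nu=\Theta(\delta^{-1/2})$ with $200\cdot4^{-\nu}\le\delta/110$, and take $f$ large enough that $\xi\le\delta/110$. Then $55e_T\le\delta$. All the windows end by a time $t=O(2^\nu U)=O(\delta^{-1/2}\Lambda)$ that does not depend on the instance. $\square$

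### A.5 Proof of Lemma 5

Fix $\lambda$. The maps from all possible colors $c_t$ to $[0,1]$ form a convex set, which is compact in the product topology. For a fixed instance and label vector $X$, the left side of (5) minus the right side is a continuous concave function of finitely many coordinates of the map. Call it the *slack*.

Take finitely many labeled instances and nonnegative integer multiplicities, not all zero. Form the disjoint union with these multiplicities. It is normalized, and every node keeps its color. Lemma 4 therefore gives a map for which the corresponding weighted sum of slacks is nonnegative. By scaling and compactness, such a map exists for every probability vector of weights.

The minimax theorem for concave–linear functions on compact convex sets now gives one map with nonnegative slack on each of these finitely many labeled instances. The closed sets defined by the constraints (5) thus have the finite intersection property. By compactness, some map satisfies all of them. $\square$
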